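\documentclass[letterpaper,12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator*{\ave}{ave}

\begin{document}

\title{Which Block Designs Identify Average Treatment Effects in Nonparametric Fixed-Effect Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
This paper characterizes the designs that identify the average effect on the treated when fixed effects enter the outcome through an unknown function. There may be any number of non-nested sets of effects, and treatment is constant on blocks formed by finitely many large cohorts. We assume a bounded conditional mean, sub-Gaussian residuals, and bounded density ratios for the effects, but no smoothness. If every treated block can be obtained from the control blocks by an ordered form of differencing, the average effect can be estimated at rate $n^{-1/2}$, where $n$ is the cohort size. Otherwise it is not identified. (With four or more sets of effects, we prove this converse when the permitted density ratio is large enough.) With two sets of effects the condition is the rank condition of the additive regression, applied block by block. With three it is the same condition with integer coefficients. With four, integer coefficients no longer suffice.

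\section{Introduction}

Much empirical work on causal effects rests on regressions with several sets of fixed effects. Difference-In-Differences (DID) uses unit and time effects. Triple differences \citep{gruber} and gravity equations \citep{baier} use an effect for each pair of three indices. In each case a missing control outcome is imputed as a linear combination of observed ones, and a rank condition on the pattern of control cells says when this can be done. The argument depends on additivity, which is seldom believed literally. \citet{AI25} ask what role functional form plays in such analyses, and propose a two-way model in which the unit and time effects enter through an unknown smooth function. Their overlap condition is stated cell by cell, and leaves open what pattern the treated cells may form. In this paper we find the condition on that pattern which replaces the rank condition when additivity is dropped.

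The control outcome in a cell follows a Nonparametric Fixed-Effect (NFE) model,
\begin{equation}\label{eq:intro}
Y(0)=g(\alpha^1,\ldots,\alpha^K,\varepsilon),\hskip4cm {\bf (NFE)}
\end{equation}
where each unobserved effect $\alpha^k$ varies with some of the indices of the cell. With $g(\alpha_i,\beta_t,\varepsilon_{it})$ this is the model of Athey and Imbens. With $g(\alpha_{ij},\beta_{it},\gamma_{jt},\varepsilon_{ijt})$ it is a nonparametric version of triple differences, and allows confounders that vary by both unit and period. Each index is divided into finitely many cohorts of size $n$, and treatment is constant on the resulting blocks, as under staggered adoption. The distribution of the effects may differ across cohorts, provided the density ratios are bounded by a constant $\lambda$ relative to a common distribution. We also require a bounded conditional mean and sub-Gaussian residuals. The function $g$ need only be measurable, and the effects may have any dimension.

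The condition is easiest to state for the $2\times2$ design. DID imputes the treated block $11$ by $10-00+01$. Write the three control blocks in that order. Their unit cohorts read $1,0,0$ and their time cohorts read $0,0,1$. In both lists, deleting two \emph{adjacent} equal entries leaves the cohort of the treated block. We call a block \emph{reachable} if some sequence of control blocks reduces to it in this way for every set of effects. An additive model lets terms cancel wherever they stand, and permits fractional coefficients. Reachability allows neither.

Our main result is a dichotomy. If every treated block is reachable, there is an estimator of the average effect on the treated whose error is of order $n^{-1/2}$, uniformly over the model. If some treated block is not reachable, there are two smooth structures with the same distribution of the data and different average effects. This converse holds for every $\lambda>1$ when $K\le3$, and for $\lambda$ above an explicit threshold when $K\ge4$.

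Our second result compares reachability with the additive rank condition, under which the dummy vector of a treated block is a linear combination of those of the control blocks. For $K=2$ the two are the same. For $K=3$ a block is reachable if and only if the combination can be taken to have \emph{integer} coefficients. For $K\geq4$ even an integer combination may not be enough. It follows that additivity is not needed for identification in triple-difference designs with a common pre-treatment stage. It is needed in a crossover design and in a half-fraction of the $2\times2\times2$ design.

The proof of identification is based on an estimator. We complete the array so that it fits the control blocks, and so that each cohort can be reproduced as a synthetic version of every other, with bounded weights. We then show that any two such completions nearly agree on every reachable block.

\section{Related Literature}

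The first relevant literature concerns nonlinear factor models. \citet{AI25}, \citet{feng}, \citet{deaner} and \citet{zhang26} find units with similar latent components, for the most part through the distance of \citet{zlz} or a variant of it, and impose smoothness. The last three obtain normal limits for effects in a single period, which we do not. See also \citet{abadie24} for doubly robust estimation, and \citet{fk} and \citet{freeman} for regression coefficients in two-way and multiway models. These papers each work with a given kind of design and do not characterize the designs that identify.

For additive models such characterizations are standard: see \citet{ack} on connectedness, \citet{bjs} on imputation, and \citet{strezhnev} on staggered triple differences. For rank-one tensors, \citet{kkkr} relate uniqueness of a completion to an integer lattice generated by the observed entries. Theorem~\ref{thm:algebra} shows that with three sets of effects this lattice also governs the nonparametric model. \citet{sgz} study the $2\times2$ design under overlap, with a bilinear mean and spectral decay. The changes-in-changes model of \citet{AI06}, and its extension to triple differences by \citet{akbari}, replace differences by compositions of monotone maps. Compositions lie behind our condition as well, but we use no monotonicity.

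Our estimator borrows the idea of reproducing one group by reweighting another from synthetic control methods \citep{adh,sdid}. We measure fit in the cut norm of \citet{frieze}, and Lemma~\ref{lem:balance} is in the spirit of the sampling theorems of \citet{alon}.

Finally, the deletion rule appears in work on constraint satisfaction. \citet{bgjlw} use it, under the name of Catalan patterns, to describe the relations that embed in a group. They show by an example based on the Pauli group that it can differ from integer combination. The rule, and the existence of a gap for some $K$, are therefore not new. To our knowledge its role in statistical identification, and the fact that the gap opens exactly at $K=4$, are. The proof for $K=3$ uses a commutator argument familiar from subdirect products \citep{bridson}, and Lemma~\ref{lem:group} is related to the study of $(N\cap N')/[N,N']$ by \citet{brown}.

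\section{Set Up}\label{sec:setup}

The array has $D$ indices. Index $d$ is divided into a finite set $\mathcal C_d$ of cohorts, each with $n$ members. A \emph{block} $e\in\mathcal C_1\times\cdots\times\mathcal C_D$ specifies one cohort for each index. A cell is a pair $(e,i)$, where $i\in\{1,\ldots,n\}^D$ is the position within the block. The \emph{design} consists of two disjoint nonempty sets of blocks. In the control blocks $\Omega$ we observe $Y_{ei}=Y_{ei}(0)$, and in the treated blocks $\cT$ we observe $Y_{ei}=Y_{ei}(1)$. Any other block is unobserved. We condition throughout on cohort membership, hold the design fixed, and let $n$ grow. Writing $\ave$ for an unweighted average, the estimand is
\begin{equation}
\tau\equiv\ave_{e\in\cT}\ \ave_{i}\Bigl(Y_{ei}(1)-Y_{ei}(0)\Bigr).\hskip3cm{\bf (ATT)}
\end{equation}

There are $K\ge2$ sets of effects. Set $k$ varies with the indices in $I_k\subset\{1,\ldots,D\}$. The sets $I_k$ cover $\{1,\ldots,D\}$, and none is contained in another. We write $e_k$ and $i_k$ for the restrictions of $e$ and $i$ to $I_k$. We call $e_k$ the \emph{level} of the block for set $k$, and $i_k$ the \emph{site}. Let $\cA_k$ be the set of levels, $S_k$ the set of sites, and $A\equiv\max_k|\cA_k|$. For each level $a\in\cA_k$ and site $j\in S_k$ there is an unobserved effect $\alpha^k_{aj}$, with values in a standard Borel space. The leading cases are \emph{crossed effects}, with $K=D$ and $I_k=\{k\}$, and \emph{pair effects}, with $K=D=3$ and $I_k$ the three pairs of indices.

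\begin{assumption}\label{as:model}{\sc (Outcome Model)}\\
For a measurable function $\mu$ with values in $[0,1]$,
\[
Y_{ei}(0)=\mu\bigl(\alpha^1_{e_1i_1},\ldots,\alpha^K_{e_Ki_K}\bigr)+\eta_{ei}.
\]
Conditional on the effects, $\E\exp(\sum w_{ei}\eta_{ei})\le\exp(\sigma^2\sum w_{ei}^2/2)$ for all constants $w_{ei}$.
\end{assumption}

\begin{remark}
Suppose that (\ref{eq:intro}) holds with $g\in[0,1]$, and that the $\varepsilon$ are independent and identically distributed, independently of the effects and of cohort membership. This is a form of latent factor unconfoundedness. Then Assumption~\ref{as:model} holds with $\sigma=1/2$, by Hoeffding's lemma. Residuals with finite-range serial dependence are covered with a larger $\sigma$. The treated outcomes are unrestricted.
\end{remark}

\begin{assumption}\label{as:overlap}{\sc (Latent Overlap)}\\
There are probability measures $\nu_1,\ldots,\nu_K$ and a fixed ordering of all the effects such that, conditional on the effects that precede it, each $\alpha^k_{aj}$ has a density with respect to $\nu_k$ that lies between $1/\lambda$ and $\lambda$.
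\end{assumption}

\begin{remark}
If units draw their effect and their cohort independently of one another, and each cohort has probability at least $c$ given the effect, then by Bayes' rule the unit effects satisfy the bound with $\lambda=1/c$. The assumption also allows dependent and nonstationary effects, for example Markov time effects with transition densities in the stated range. With pair effects, a unit-level variable may shift the distribution of all the effects involving that unit, within the same range. It may not enter $\mu$ as a separate argument.
\end{remark}

\begin{remark}
Equal cohort sizes only simplify notation. If all cohorts have at least $n$ members, both assumptions hold for every selection of $n$ members from each. Averaging the estimated block means over all selections gives the bounds below for those means.
\end{remark}

A \emph{structure} is a specification of the effects and potential outcomes, for every $n$, that satisfies the two assumptions with given $\lambda$ and $\sigma$. We say that the design \emph{identifies} $\tau$ if some estimator satisfies $\hat\tau-\tau\stackrel{p}{\to}0$ under every structure. Our negative results are stronger than the failure of this property, since they exhibit observationally equivalent structures.

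For comparison with the additive model, let $\bx(e)$ be the dummy vector of block $e$. It has one coordinate for each level in the disjoint union of the $\cA_k$, with ones at $e_1,\ldots,e_K$ and zeros elsewhere. A block $e^*$ is a \emph{real contrast} if
\begin{equation}\label{eq:contrast}
\bx(e^*)=\sum_{e\in\Omega}m_e\,\bx(e)
\end{equation}
for some real $m_e$, and an \emph{integer contrast} if the $m_e$ can be taken to be integers. The additive regression can impute the cells of $e^*$ exactly when $e^*$ is a real contrast. To see this, apply (\ref{eq:contrast}) at a common position $i$, and for the converse sum the individual dummies within levels.

\section{Identification of the Conditional Means}\label{sec:means}

We first ask for which blocks the conditional means of the control outcomes can be recovered.

\begin{definition}\label{def:reach}
A block $e^*$ is \emph{reachable in $L$ steps} if there are control blocks $e^1,\ldots,e^L$, with repetitions allowed, such that for every $k$ the list $e^1_k,\ldots,e^L_k$ can be reduced to the single entry $e^*_k$ by repeatedly deleting two adjacent equal entries. It is \emph{reachable} if this holds for some $L$.
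\end{definition}

The deletions may differ across $k$, but the order of the blocks may not. The length $L$ is odd, and control blocks are reachable in one step.

\begin{remark}
The following heuristic, which the proofs do not use, explains why order matters. In the additive model, two structures that fit the control blocks differ by a shift $t_a$ of the effects at each level $a$. Shifts commute, so they can be cancelled in any order. In the nonparametric model the shift is replaced by a relabeling $T_a$ of the latent space. In a product such as $T_aT_b^{-1}T_c\cdots$, a relabeling can be cancelled only against its neighbor.
\end{remark}

\begin{remark}
Matching does not work in general. Example~\ref{ex:latin} below has a reachable treated block, although members of different cohorts are never observed at the same values of the other indices. There are then no common cells over which to compare them. We therefore impose comparability on a completed array, instead of measuring it in the data.
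\end{remark}

For every tuple of levels $\ba=(a_1,\ldots,a_K)\in\cA_1\times\cdots\times\cA_K$, define the array
\[
M_{\ba}(i)\equiv\mu\bigl(\alpha^1_{a_1i_1},\ldots,\alpha^K_{a_Ki_K}\bigr).
\]
Identifying a block with its tuple of levels, $M_e$ is the array of conditional means in block $e$. With pair effects some tuples do not correspond to a block, and those arrays are auxiliary. A \emph{completion} is any family $M'=(M'_\ba)$ of arrays with entries in $[0,1]$, indexed in the same way. The family $M$ is the true completion.

For an array $V$ and weight functions $f_k$ on $S_k$, let
\[
V[f_1,\ldots,f_K]\equiv\ave_i\ V(i)\prod_{k}f_k(i_k),\qquad
\cut{V}\equiv\max_{0\le f_1,\ldots,f_K\le1}\bigl|V[f_1,\ldots,f_K]\bigr|.
\]
This is the cut norm. It bounds the absolute value of the average of $V$.

Next we measure how well one weighted level reproduces another. For a completion $M'$, levels $a,b\in\cA_k$, and weights $f,h$ on $S_k$, let
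\[
\rho^{M'}_k\bigl((a,f),(b,h)\bigr)\equiv\max\Bigl|M'_{(a,\ba_{-k})}[f,f_{-k}]-M'_{(b,\ba_{-k})}[h,f_{-k}]\Bigr|.
\]
The maximum is over all levels $\ba_{-k}$ and all $[0,1]$-valued weights $f_{-k}$ for the other sets of effects. This is a pseudo-distance, and it scales linearly when $f$ and $h$ are multiplied by the same positive constant. With $\Lambda\equiv\lambda^4$, the \emph{imbalance} of $M'$ is
\[
B(M')\equiv\max_k\ \max_{a,b\in\cA_k}\ \max_{0\le f\le1}\ \min_{0\le h\le\Lambda}\ \rho^{M'}_k\bigl((a,f),(b,h)\bigr).
\]
In a two-way panel, a small imbalance means that every subgroup of every unit cohort has a synthetic control, with bounded weights, in every other unit cohort, and likewise for periods.

The first lemma is deterministic. It says that balanced completions that agree on the control blocks agree on all reachable blocks.

\begin{lemma}\label{lem:stable}
Let $M'$ and $M''$ be completions with $B(M'),B(M'')\le\delta$ and $\max_{e\in\Omega}\cut{M'_e-M''_e}\le\zeta$. If $e^*$ is reachable in $L$ steps, then
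\[
\cut{M'_{e^*}-M''_{e^*}}\le L\,\lambda^{2K(L-1)}(K\delta+\zeta).
\]
\end{lemma}

The second says that overlap alone makes the true completion balanced. Let $\kappa\equiv\{2K\ln(1+A\lambda^2)\}^{1/2}$.

\begin{lemma}\label{lem:balance}
Under Assumptions \ref{as:model} and \ref{as:overlap}, $\E\,B(M)\le6KA\lambda^3\kappa/\sqrt n$.
\end{lemma}

\begin{remark}
No smoothness is needed because no individual member has to have a close match. Only weighted averages have to be reproduced, and their sampling error does not depend on the dimension of the effects.
\end{remark}

These lemmas suggest the estimator. Let $\hat M$ be a measurable minimizer over all completions of
\[
Q(M')\equiv B(M')+\max_{e\in\Omega}\cut{Y_e-M'_e}.
\]
A minimizer exists because $Q$ is continuous on a compact set. The estimator uses $\lambda$, but it does not use the sequences in Definition~\ref{def:reach}. Define
\[
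C_0\equiv6KA\lambda^3\kappa+\sigma\bigl\{2\ln(2^{K+1}|\Omega|)\bigr\}^{1/2},\qquad
C_L\equiv(K+2)L\,\lambda^{2K(L-1)}C_0 .
\]

\begin{theorem}\label{thm:means}
Suppose Assumptions \ref{as:model} and \ref{as:overlap} hold, and $e^*$ is reachable in $L$ steps. Then $(i)$ for every $n$,
\[
\E\cut{\hat M_{e^*}-M_{e^*}}\le C_L/\sqrt n .
\]
$(ii)$ Let $\tilde M$ minimize $\ave_iV(i)^2$ among $[0,1]$-valued arrays $V$ with $\cut{V-\hat M_{e^*}}\le n^{-1/4}$. If $\mu$ and the $\nu_k$ do not change with $n$, then
\[
\ave_i\bigl(\tilde M(i)-M_{e^*}(i)\bigr)^2\stackrel{p}{\longrightarrow}0 .
\]
\end{theorem}

\begin{remark}
Part $(ii)$ recovers the cell-level conditional means in mean square, including in blocks where no control outcome is observed. Part $(i)$ allows $\mu$ to change arbitrarily with $n$. Athey and Imbens hold the function fixed and assume that it is smooth. Their conditions on serial dependence and ours are not nested.
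\end{remark}

\section{Estimating Average Treatment Effects}\label{sec:att}

We estimate the average effect by imputation,
\[
\hat\tau\equiv\ave_{e\in\cT}\ \ave_i\bigl(Y_{ei}-\hat M_e(i)\bigr).
\]
The main theorem says that reachability is what is required, by this or any other estimator.

\begin{theorem}\label{thm:att}
$(i)$ If every treated block is reachable in at most $L$ steps, then under Assumptions \ref{as:model} and \ref{as:overlap}
\[
\E|\hat\tau-\tau|\le(C_L+\sigma)/\sqrt n .
\]
$(ii)$ Suppose some treated block is not reachable, and $\lambda>2KA$. Then there are two structures that give the same distribution of the observed data for every $n$, and under which the probability limits of $\tau$ differ by at least $(1-2KA/\lambda)/|\cT|$. Both have independent scalar effects, zero residuals, and the same smooth $\mu$ with bounded derivatives.\\
$(iii)$ Suppose some treated block is not an integer contrast. Then for every $\lambda>1$ there are two such structures under which the limits of $\tau$ differ, with
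\[
\mu(\alpha^1,\ldots,\alpha^K)=\tfrac12+\tfrac12\cos(\alpha^1+\cdots+\alpha^K).
\]
\end{theorem}

\begin{remark}
For $\lambda>2KA$ there is thus no intermediate case. Either $\tau$ can be estimated at rate $n^{-1/2}$ with no smoothness, or it is not identified even with smoothness. The negative parts concern the model as a whole, and do not say that identification fails at every $\mu$.
\end{remark}

\begin{remark}
The proof shows that $\E Q(M)\le C_0/\sqrt n$ in any design. Take the range of the imputation estimates over all completions with $Q(M')\le2C_0/(\gamma\sqrt n)$, and widen it by $2\sigma/(\gamma\sqrt n)$ on each side. By Markov's inequality this interval covers $\tau$ with probability at least $1-\gamma$, whether or not $\tau$ is identified. By Lemma~\ref{lem:stable} its length is $O(n^{-1/2})$ when all treated blocks are reachable. The constants are very conservative.
\end{remark}

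\begin{remark}
If treatment is a permanent trait of a unit, the level of the treated cohort appears in no control block, and part $(iii)$ applies. The decomposition of a gap between permanent groups, which Athey and Imbens propose as an application, therefore needs more than overlap in the distribution of the effects.
\end{remark}

\section{Additive and Nonparametric Identification}\label{sec:compare}

Definition~\ref{def:reach} involves a search over sequences of unbounded length. For up to three sets of effects it reduces to linear algebra.

\begin{theorem}\label{thm:algebra}
Every reachable block is an integer contrast. Moreover:\\
$(i)$ If $K=2$, every real contrast is reachable.\\
$(ii)$ If $K=3$, every integer contrast is reachable. A real contrast need not be.\\
$(iii)$ For each $K\ge4$ there is a design with crossed effects in which an integer contrast is not reachable.
\end{theorem}

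Combining Theorems~\ref{thm:att} and \ref{thm:algebra} gives a complete answer for the specifications most often used in practice.

\begin{corollary}\label{cor:three}
Suppose $K\le3$ and $\lambda>1$. Under Assumptions \ref{as:model} and \ref{as:overlap}, the design identifies $\tau$ if and only if every treated block is an integer contrast. In that case $\tau$ can be estimated at rate $n^{-1/2}$, uniformly over structures.
\end{corollary}

The condition asks whether a linear system has an integer solution, and can be checked in polynomial time. The following examples have crossed effects.

\begin{example}[Crossover]
Let $\Omega=\{00,11\}$ and $\cT=\{01,10\}$. Because $\bx(01)+\bx(10)=\bx(00)+\bx(11)$, the additive model identifies $\tau$. Neither treated block is a contrast on its own, so the nonparametric model does not.
\end{example}

\begin{example}[Half-fraction]\label{ex:half}
Let $\Omega=\{000,011,101,110\}$ and $\cT=\{111\}$. The treated block is a real contrast,
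\[
\bx(111)=\tfrac12\bigl\{\bx(011)+\bx(101)+\bx(110)-\bx(000)\bigr\}.
\]
It is not an integer contrast, because each control block has an even number of ones and the treated block has an odd number. Identification here is due to additivity.
\end{example}

\begin{example}[Identification without matching]\label{ex:latin}
Let $\Omega=\{000,111,222,012,120\}$ and $\cT=\{201\}$. No two blocks agree in more than one index. Nevertheless
\[
\bx(201)=\bx(000)+\bx(111)+\bx(222)-\bx(012)-\bx(120),
\]
so $\tau$ is identified nonparametrically.
\end{example}

\begin{example}[Four sets of effects]\label{ex:four}
Let $\Omega=\{0000,1111,2222,3333,0123,1032,2301\}$ and $\cT=\{3210\}$. The treated block is the sum of the first four control blocks minus the sum of the last three, just as in the previous example. We show in the appendix that it is not reachable. The additive estimator has coefficients $\pm1$, and yet for $\lambda>32$ the design does not identify $\tau$.
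\end{example}

In two common kinds of design the additive rank condition, applied block by block, is already sufficient.

\begin{corollary}\label{cor:common}
Every real contrast is reachable in each of the following cases.\\
$(i)$ There are pair effects, and for some cohort $0$ of the third index all blocks $(a,b,0)$ are control blocks.\\
$(ii)$ The sets $I_k$ are arbitrary, each index has a reference cohort, and a control block remains a control block when any of its cohorts is replaced by the reference cohort.
\end{corollary}

Case $(i)$ covers triple-difference and gravity designs with a common pre-treatment stage and any later pattern of adoption and reversal across blocks. Case $(ii)$ covers differencing of any order.

\section{Conclusion}

For block designs with large cohorts and latent overlap, we have determined when fixed effects identify the average effect on the treated without functional form assumptions. The rank condition of the additive model is replaced by reachability. With two or three sets of effects this amounts to asking that each treated block be an integer combination of control blocks.

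Several questions remain. Our estimator is a device for proving identification, and we have no efficient algorithm for computing it. Its error bound grows exponentially with $L$, and we do not claim that the rate is the best possible for $\tau$. For $K\ge4$ we do not know whether reachability can be decided by an algorithm, or whether it remains necessary for identification when $\lambda$ is close to one.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs and Additional Results}

We write $u_+=\max(u,0)$ and use two standard inequalities \citep[Chapters 2 and 11]{blm}. First, if $\E e^{tV_r}\le e^{t^2v/2}$ for all $t$ and $r=1,\ldots,J$, then
\begin{equation}\label{eq:max}
\E\max_rV_r\le\sqrt{2v\ln J}.
\end{equation}
Second, let the $X_j$ be independent, let the $s_j$ be independent random signs, and let $\varphi=(\varphi_j)$ range over a bounded separable class of functions. By symmetrization and contraction, for either choice of sign,
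\begin{equation}\label{eq:sym}
\E\sup_\varphi\ \pm\sum_j\bigl\{\varphi_j(X_j)_+-\E\varphi_j(X_j)_+\bigr\}\le2\,\E\sup_\varphi\sum_js_j\varphi_j(X_j).
\end{equation}

\bigskip
\noindent{\sc Proof of Lemma \ref{lem:stable}:}
Write $L=2m+1$, let $e^1,\ldots,e^L$ be as in Definition~\ref{def:reach}, and put $e^0=e^{L+1}=e^*$. Fix $[0,1]$-valued weights $f_1^*,\ldots,f_K^*$. Let $\rho_k^{s}$ denote $\rho_k^{M'}$ when $s$ is even and $\rho_k^{M''}$ when $s$ is odd.

Fix $k$ and write $a_s=e^s_k$. We claim that there are weights $f^0,\ldots,f^{L+1}$ on $S_k$, with values in $[0,\Lambda^m]$ and with $f^0=f^{L+1}=f_k^*$, such that
\begin{equation}\label{eq:links}
\sum_{s=0}^{L}\rho_k^{s}\bigl((a_s,f^s),(a_{s+1},f^{s+1})\bigr)\le2m\Lambda^{m-1}\delta .
\end{equation}
We prove this for all lists that reduce to $e_k^*$, by induction on $m$. If $m=0$ then $a_0=a_1=a_2$, and we take all the weights equal.

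If $m\ge1$, let $a_r=a_{r+1}$ be the first pair deleted. The induction hypothesis gives weights, bounded by $\Lambda^{m-1}$, for the list without this pair. Removing two entries does not change the parity of any position. In particular, in the shorter list $a_{r-1}$ and $a_{r+2}$ are compared in $\rho_k^{r-1}=\rho_k^{r+1}$. By the definition of imbalance and by scaling, there is an $h$ with values in $[0,\Lambda^m]$ such that
\[
\rho_k^{r-1}\bigl((a_{r-1},f^{r-1}),(a_r,h)\bigr)\le\Lambda^{m-1}\delta .
\]
Set $f^r=f^{r+1}=h$. Term $r-1$ of (\ref{eq:links}) is then at most $\Lambda^{m-1}\delta$, and term $r$ is zero. By the triangle inequality, term $r+1$ is at most $\Lambda^{m-1}\delta$ plus the old term comparing $a_{r-1}$ with $a_{r+2}$. The sum therefore grows by at most $2\Lambda^{m-1}\delta$, which proves the claim.

Apply the claim for each $k$, and call the weights $f^s_k$. Let $u'_s=M'_{e^s}[f^s_1,\ldots,f^s_K]$, and define $u''_s$ in the same way from $M''$. For $1\le s\le L$ the block $e^s$ is a control block, so $|u'_s-u''_s|\le\Lambda^{mK}\zeta$. For even $s$, changing one level and its weight at a time gives
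\[
|u'_s-u'_{s+1}|\le\Lambda^{m(K-1)}\sum_k\rho_k^{s}\bigl((e^s_k,f^s_k),(e^{s+1}_k,f^{s+1}_k)\bigr).
\]
For odd $s$ the same bound holds for $|u''_s-u''_{s+1}|$. Summing along the chain
\[
u'_0,\ u'_1,\ u''_1,\ u''_2,\ u'_2,\ u'_3,\ \ldots,\ u'_L,\ u''_L,\ u''_{L+1}
\]
and using (\ref{eq:links}) gives $|u'_0-u''_{L+1}|\le\Lambda^{mK}(2mK\delta+L\zeta)$. The left side equals $|(M'_{e^*}-M''_{e^*})[f_1^*,\ldots,f_K^*]|$, and $\Lambda^{mK}=\lambda^{2K(L-1)}$. Maximizing over the $f_k^*$ finishes the proof.
$\square$

\bigskip
\noindent{\sc Proof of Lemma \ref{lem:balance}:}
\emph{Step 1: a coupling with independent variables.}
Let $q=\lambda^{-2}$, so that $\Lambda=q^{-2}$. To each effect $\alpha^k_{aj}$ attach variables $\xi_1,\xi_2,\ldots$ with law $\nu_k$ and uniform variables $U_1,U_2,\ldots$, all independent, within and across effects. Generate the effects in the order of Assumption~\ref{as:overlap} by rejection sampling. That is, if $p$ is the conditional density given the earlier effects, let the effect be $\xi_r$ for the first $r$ with $U_r\le p(\xi_r)/\lambda$. This reproduces the joint law of the effects.

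Let $R$ be the first $r$ with $U_r\le q$. It is geometric with mean $1/q$ and independent of the $\xi_r$. Since $p/\lambda\ge q$, the effect is one of $\xi_1,\ldots,\xi_R$. Hence, for every function $\varphi\ge0$,
\begin{equation}\label{eq:sandwich}
\mathbf 1\{R=1\}\varphi(\xi_1)\le\varphi(\alpha^k_{aj})\le\sum_{r\ge1}\mathbf 1\{R\ge r\}\varphi(\xi_r).
\end{equation}

\emph{Step 2: duality.}
Fix $k$. For $l\ne k$ and $j'\in S_l$, let $\Xi_l(j')$ collect the candidates $\xi_1,\ldots,\xi_R$ of the effects $\alpha^l_{aj'}$, over all $a\in\cA_l$. It contains those effects, and $\E|\Xi_l(j')|\le A\lambda^2$. Let $\Psi_0$ be the finite set of families $\psi=(\psi_j)_{j\in S_k}$ of the form
\[
\psi_j(u)=\pm\ave_{i:\,i_k=j}\ \mu\bigl(u,(u_l(i_l))_{l\ne k}\bigr)\prod_{l\ne k}f_l(i_l).
\]
Here $u$ is the $k$th argument of $\mu$, the sign does not depend on $j$, each $f_l$ is $\{0,1\}$-valued, and $u_l(j')\in\Xi_l(j')$. Let $\Psi$ be the convex hull of $\Psi_0$. It is independent of the variables $(\xi_r,U_r)$ attached to set $k$.

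The maximum defining $\rho_k^M$ is attained at $\{0,1\}$-valued weights, by multilinearity. Therefore
\[
\rho_k^M\bigl((a,f),(b,h)\bigr)\le\max_{\psi\in\Psi}\ \ave_j\bigl\{f(j)\psi_j(\alpha^k_{aj})-h(j)\psi_j(\alpha^k_{bj})\bigr\}.
\]
The average is affine in $h$ and in $\psi$, and both range over polytopes. By the minimax theorem, for every $f$ with values in $[0,1]$,
\begin{equation}\label{eq:dual}
\min_{0\le h\le\Lambda}\rho_k^M\bigl((a,f),(b,h)\bigr)\le\max_{\psi\in\Psi}\Bigl\{\ave_j\psi_j(\alpha^k_{aj})_+-\Lambda\ave_j\psi_j(\alpha^k_{bj})_+\Bigr\}.
\end{equation}
Let $\bar\psi=\ave_j\int(\psi_j)_+\,d\nu_k$. With $R_{aj}$ and $\xi_{ajr}$ the variables attached to $\alpha^k_{aj}$, define
\begin{align*}
Z_{ar}&=\max_{\psi\in\Psi}\Bigl\{\ave_j\mathbf 1\{R_{aj}\ge r\}\psi_j(\xi_{ajr})_+-(1-q)^{r-1}\bar\psi\Bigr\},\qquad r\ge1,\\
Z_{a0}&=\max_{\psi\in\Psi}\Bigl\{q\bar\psi-\ave_j\mathbf 1\{R_{aj}=1\}\psi_j(\xi_{aj1})_+\Bigr\}.
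\end{align*}
These are nonnegative, because $0\in\Psi$. By (\ref{eq:sandwich}), the first average in (\ref{eq:dual}) is at most $\bar\psi/q+\sum_{r\ge1}Z_{ar}$, and the second is at least $q\bar\psi-Z_{b0}$. The terms in $\bar\psi$ cancel, so (\ref{eq:dual}) is at most $\sum_{r\ge1}Z_{ar}+\Lambda Z_{b0}$.

\emph{Step 3: the empirical process.}
Consider one of these variables $Z$. Write $\iota_j$ for its indicators, $\pi$ for their common mean, and $\xi_j$ for its draws from $\nu_k$. Apply (\ref{eq:sym}) conditionally on the variables attached to the other sets of effects. A linear function on $\Psi$ is maximized on $\Psi_0$, so
\[
\E Z\le2\,\E\max_{\psi\in\Psi_0}\ave_js_j\iota_j\psi_j(\xi_j).
\]
Each $\psi_j$ is an average over the coordinates of $i$ outside $I_k$. Move the maximum inside this average, and fix those coordinates.

Let $n_k=|S_k|$. For $l\ne k$, the site $i_l$ now takes $n^{|I_l\cap I_k|}\le n_k/n$ values, because $I_k$ is not contained in $I_l$. At each such site, either $f_l=0$, or $f_l=1$ and a candidate is chosen. The maximum is thus over at most $J=2\prod(1+|\Xi_l(j')|)$ vectors, where the product runs over these sites. By Jensen's inequality,
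\[
\E\ln J\le\ln2+(K-1)\frac{n_k}{n}\ln(1+A\lambda^2)\le\frac{n_k\kappa^2}{2n}.
\]
Each vector has $j$th entry at most $\iota_j$ in absolute value. By (\ref{eq:max}), applied to the signs, and the Cauchy--Schwarz inequality,
\[
\E Z\le\frac{2}{n_k}\,\E\Bigl(2\ln J\sum_j\iota_j\Bigr)^{1/2}\le2\kappa\sqrt{\pi/n}.
\]
Since $\sum_{r\ge1}(1-q)^{(r-1)/2}\le2/q$, we obtain
\[
\E\sum_{r\ge1}Z_{ar}\le4\lambda^2\kappa/\sqrt n,\qquad \Lambda\,\E Z_{a0}\le2\lambda^3\kappa/\sqrt n .
\]
Summing over the at most $KA$ pairs $(k,a)$ bounds $\E B(M)$ as claimed.
$\square$

\bigskip
\noindent{\sc Proof of Theorem \ref{thm:means}:}
$(i)$ The cut norm is attained at $\{0,1\}$-valued weights. There are at most $2^{Kn^{D-1}}$ choices of these, since $|I_k|\le D-1$. For each choice, the weighted average of the residuals in a block satisfies the condition of (\ref{eq:max}) with $v=\sigma^2n^{-D}$. Hence
\[
\E\max_{e\in\Omega}\cut{Y_e-M_e}\le\sigma\Bigl\{2n^{-D}\ln\bigl(2|\Omega|2^{Kn^{D-1}}\bigr)\Bigr\}^{1/2}\le\sigma\Bigl\{\frac{2\ln(2^{K+1}|\Omega|)}{n}\Bigr\}^{1/2}.
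\]
With Lemma~\ref{lem:balance} this gives $\E Q(M)\le C_0/\sqrt n$. Because $Q(\hat M)\le Q(M)$, Lemma~\ref{lem:stable} applies to $M$ and $\hat M$ with $\delta=Q(M)$ and $\zeta=2Q(M)$. Taking expectations proves $(i)$.

$(ii)$ Write $V=M_{e^*}$. By $(i)$, with probability tending to one $V$ satisfies the constraint defining $\tilde M$. On that event $\cut{V-\tilde M}\le2n^{-1/4}$ and $\ave\tilde M^2\le\ave V^2$. The second inequality gives
\[
\ave(\tilde M-V)^2\le2\ave V(V-\tilde M).
\]
Given $\epsilon>0$, choose a finite sum $\mu^0=\sum_rc_r\mathbf 1_{E_{r1}\times\cdots\times E_{rK}}$ that is within $\epsilon$ of $\mu$ in $L^1(\nu_1\otimes\cdots\otimes\nu_K)$. Let $V^0$ be the array defined like $V$, with $\mu^0$ in place of $\mu$. It is a linear combination of products of $\{0,1\}$-valued weights, so on the same event
\[
\ave V(V-\tilde M)\le2n^{-1/4}\sum_r|c_r|+\ave|V-V^0|.
\]
By Assumption~\ref{as:overlap} and iterated conditioning, the joint law of the $K$ effects in a cell is at most $\lambda^K\nu_1\otimes\cdots\otimes\nu_K$. Thus $\E\ave|V-V^0|\le\lambda^K\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$.
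$\square$

\bigskip
The remaining proofs use the following notation. Let $G_k$ be the group of words in the letters $\cA_k$, subject only to the relations $aa=1$. Each element has a unique reduced form, obtained by deleting adjacent equal pairs in any order. A block $e$ defines the element $(e_1,\ldots,e_K)$ of $G_1\times\cdots\times G_K$, which is its own inverse. Let $H$ be the subgroup generated by the control blocks. Then
\begin{equation}\label{eq:H}
e^*\text{ is reachable if and only if }e^*\in H .
\end{equation}

\bigskip
\noindent{\sc Proof of Theorem \ref{thm:att}:}
$(i)$ We have $\hat\tau-\tau=\ave_{e\in\cT}\ave_i\{M_e(i)-\hat M_e(i)+\eta_{ei}\}$. The first two terms are controlled by Theorem~\ref{thm:means}$(i)$. The average residual has second moment at most $\sigma^2/n$.

$(ii)$ Let the effects in set $k$ take values in $G_k$. Let $\nu_k(y)$ be proportional to $\lambda^{-|y|}$, where $|y|$ is the reduced length. There are at most $A^r$ words of length $r$, so $\nu_k$ is well defined and $\nu_k(1)\ge1-A/\lambda$. The product measure $\nu$ therefore gives the identity mass at least $1-KA/\lambda$. Let $\mu$ be the indicator of $H$, and set $\eta=0$ and $Y(1)=0$.

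Draw independent $y^k_{aj}$ from $\nu_k$. In the first structure $\alpha^k_{aj}=y^k_{aj}$, and in the second $\alpha^k_{aj}=a\,y^k_{aj}$. Multiplication by a letter changes the reduced length by one, so the second law has density $\lambda^{\pm1}$ with respect to $\nu_k$. Both structures satisfy Assumption~\ref{as:overlap}.

In a cell of block $e$, let $y$ be the tuple of its $K$ draws. The control outcome is $\mathbf 1\{y\in H\}$ in the first structure and $\mathbf 1\{ey\in H\}$ in the second. These are equal whenever $e\in H$, so the observed data coincide. If $e\notin H$, the first has mean at least $1-KA/\lambda$. The second vanishes at $y=1$, so it has mean at most $KA/\lambda$.

Two cells of a block whose positions differ in every coordinate are independent. Each block average therefore has variance at most $D/n$, and converges in probability to its mean. By (\ref{eq:H}), some treated block lies outside $H$. The differences between the two structures have the same sign in all such blocks, which gives the stated gap.

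Finally, each $G_k$ is countable and can be identified with a set of integers. Placing a copy of one smooth bump function, with support of diameter less than one, at each point of $H$ extends $\mu$ to a smooth $[0,1]$-valued function on $\mathbb R^K$ with bounded derivatives.

$(iii)$ Let $e^*$ be a treated block that is not an integer contrast. Characters of a finitely generated abelian group separate points. So there are angles $\theta^k_a$ such that $\theta(e)\equiv\sum_k\theta^k_{e_k}$ is zero modulo $2\pi$ for all $e\in\Omega$, but not for $e^*$. Let $\nu_k$ be uniform on $[0,2\pi)$, and let $c=1-1/\lambda$. Draw the $y^k_{aj}$ independently with density $1+c\cos y$ relative to $\nu_k$. This density lies between $1/\lambda$ and $\lambda$.

Take $\alpha^k_{aj}=y^k_{aj}$ in the first structure and $\alpha^k_{aj}=y^k_{aj}+\theta^k_a$, modulo $2\pi$, in the second. Again set $\eta=0$ and $Y(1)=0$. The observed data coincide. The mean control outcome in block $e$ is $\frac12+\frac12(c/2)^K$ in the first structure and $\frac12+\frac12(c/2)^K\cos\theta(e)$ in the second. The second is never larger, and is strictly smaller at $e^*$. Block averages converge as in $(ii)$.
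$\square$

\bigskip
For $k\ne l$, let $\Gamma_{kl}$ be the bipartite multigraph on $\cA_k\sqcup\cA_l$ with one edge from $e_k$ to $e_l$ for each control block $e$.

\begin{lemma}\label{lem:pair}
If $e^*$ is a real contrast, then for any $k\neq l$ the levels $e^*_k$ and $e^*_l$ are connected in $\Gamma_{kl}$, and some element of $H$ agrees with $e^*$ in coordinates $k$ and $l$.
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:pair}:}
Consider the component of $e^*_k$ in $\Gamma_{kl}$. Add the coordinates of a dummy vector that belong to its vertices in $\cA_k$, and subtract those that belong to its vertices in $\cA_l$. The result is zero for every control block, and hence for $e^*$. So $e^*_l$ lies in the same component.

Let $e^1,\ldots,e^L$ be the edges of a path from $e_k^*$ to $e_l^*$. Then $L$ is odd, $e^1_k=e^*_k$, and $e^L_l=e^*_l$. In coordinate $k$ the pairs $(e^2,e^3),(e^4,e^5),\ldots$ cancel, and in coordinate $l$ the pairs $(e^1,e^2),(e^3,e^4),\ldots$ cancel. The product $e^1\cdots e^L$ is the required element.
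$\square$

\begin{lemma}\label{lem:group}
Let $N$ and $N'$ be normal subgroups of a group $F$, with $NN'=F$ and with $F/N$ and $F/N'$ free. Then $N\cap N'\cap[F,F]\subseteq[N,N']$.
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:group}:}
After dividing by $[N,N']$ we may assume that $N$ and $N'$ commute. Then $Z=N\cap N'$ is central, and we must show that $Z\cap[F,F]$ is trivial. The map $N\to F/N'$ is onto, with kernel $Z$. Since $F/N'$ is free, some subgroup $P\subseteq N$ maps isomorphically onto it. Likewise, some $P'\subseteq N'$ maps isomorphically onto $F/N$. The subgroups $Z$, $P$ and $P'$ commute with one another and generate $F$, so $[F,F]\subseteq PP'$. Suppose $pp'\in Z$ with $p\in P$ and $p'\in P'$. Reducing modulo $N'$ gives $p=1$, and reducing modulo $N$ gives $p'=1$.
$\square$

\bigskip
\noindent{\sc Proof of Theorem \ref{thm:algebra}:}
Deleting an adjacent equal pair from a list does not change its alternating sum. So if $e^1,\ldots,e^L$ reaches $e^*$, then $\bx(e^*)=\sum_s(-1)^{s-1}\bx(e^s)$, and $e^*$ is an integer contrast. Part $(i)$ follows from Lemma~\ref{lem:pair} and (\ref{eq:H}).

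\medskip
$(ii)$ Example~\ref{ex:half} gives a real contrast that is not reachable. Now let $e^*$ be an integer contrast, with $K=3$.

\emph{Step 1: reduction to a connected design.}
Call two control blocks adjacent if they share a level. Different components of this graph use disjoint sets of levels. By Lemma~\ref{lem:pair}, the three levels of $e^*$ are used by the same component. Restricting (\ref{eq:contrast}) to the levels of that component shows that $e^*$ is an integer contrast of its blocks. We may therefore assume that the graph is connected and that every level is used. Then $H$ projects onto $G_1$.

\emph{Step 2: three normal subgroups.}
Let $F\subset G_1$ be the subgroup of words of even length. For a fixed letter $a_0$, it is free on the elements $a_0a$ with $a\ne a_0$. The alternating sum of the letters defines a homomorphism $\chi:F\to\Z^{\cA_1}$. It sends this basis to linearly independent vectors, so its kernel is $[F,F]$. Define
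\begin{align*}
N&=\{z:(z,1,z_3)\in H\text{ for some }z_3\},\\
N'&=\{z:(z,z_2,1)\in H\text{ for some }z_2\},\\
N_0&=\{z:(z,1,1)\in H\}.
\end{align*}
These are normal in $G_1$. They lie in $F$, because the three coordinates of an element of $H$ have lengths of the same parity. The commutator of $(z,1,z_3)$ and $(z',z_2,1)$ is $([z,z'],1,1)$, so
\begin{equation}\label{eq:comm}
[N,N']\subseteq N_0\subseteq N\cap N'.
\end{equation}

We check the hypotheses of Lemma~\ref{lem:group}. Let $\bar G$ be the group of words in the components of $\Gamma_{12}$, again with every letter of order two. Replacing each level by its component gives homomorphisms from $G_1$ and $G_2$ onto $\bar G$. They agree on the first two coordinates of every element of $H$, so $N$ lies in the kernel of $G_1\to\bar G$. That kernel is the normal closure of the elements $e_1e_1'$, for control blocks $e,e'$ with $e_2=e_2'$, and these lie in $N$. Hence $G_1/N=\bar G$, and $F/N$ is the even subgroup of $\bar G$, which is free. The same argument with $\Gamma_{13}$ shows that $F/N'$ is free.

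If $e$ and $e'$ are adjacent control blocks, then $e_1e_1'$ lies in $N$ or in $N'$. By connectedness, every product of two letters lies in $NN'$. So $NN'=F$.

\emph{Step 3: the discrepancy.}
By Lemma~\ref{lem:pair}, some $h\in H$ agrees with $e^*$ in coordinates 2 and 3. Then $h^{-1}e^*=(y,1,1)$, and it suffices to show that $y\in N_0$. Some $h'\in H$ agrees with $e^*$ in coordinates 1 and 2, and the element $h^{-1}h'$ shows that $y\in N$. In the same way $y\in N'$.

Write $h^{-1}$ as a product of control blocks, and take alternating sums in $h^{-1}e^*$. Because $e^*$ is an integer contrast, there are integers $m_e$ with
\[
(\chi(y),0,0)=\sum_{e\in\Omega}m_e\,\bx(e).
\]
In $\Gamma_{23}$, take $|m_e|$ copies of edge $e$, directed from $\cA_2$ to $\cA_3$ if $m_e>0$ and the other way if $m_e<0$. The two zeros on the left say that in-degree equals out-degree at every vertex. The edges therefore split into directed closed walks, each of which we start in $\cA_2$.

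Let $e^1,\ldots,e^{2r}$ be one such walk. In coordinate 3 the pairs $(e^1,e^2),(e^3,e^4),\ldots$ cancel. In coordinate 2 the pairs $(e^2,e^3),(e^4,e^5),\ldots$ cancel, and then $e^1$ cancels against $e^{2r}$. So the product $e^1\cdots e^{2r}$ has the form $(z,1,1)$. Along the walk the signs of the $m_e$ alternate, starting with a plus. Multiplying these products over all the walks therefore gives a $z\in N_0$ with $\chi(z)=\chi(y)$.

It follows that $yz^{-1}\in N\cap N'\cap[F,F]$. By Lemma~\ref{lem:group} and (\ref{eq:comm}), $yz^{-1}\in N_0$. Hence $y\in N_0$ and $e^*\in H$.

\medskip
$(iii)$ It is enough to treat Example~\ref{ex:four}, since further indices with a single cohort change nothing. Number its four indices $k=0,1,2,3$, and let $\oplus$ be bitwise addition on $\{0,1,2,3\}$. The eight blocks are $u_r=(r,r,r,r)$ and $v_r=(r\oplus k)_{k=0}^3$, and the treated block is $v_3$. For index $k$, level $r$ belongs to $u_r$ and $v_{r\oplus k}$ and to no other block.

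Suppose $v_3$ is reachable. Appending it to its sequence gives blocks $w^1,\ldots,w^{L+1}$ whose list of levels can be deleted entirely, for each $k$. Let $c(w)=\sum_{s:w^s=w}(-1)^{s-1}$. Alternating sums give $c(u_r)+c(v_{r\oplus k})=0$ for all $r$ and $k$. Since $c(v_3)=-1$, every $c(w)$ is $\pm1$. So each of the eight blocks occurs an odd number of times.

For distinct blocks $w,w'$ define
\[
X(w,w')=\sum_{s:\,w^s=w}\ \sum_{t:\,w^t=w'}(-1)^{s+t}\operatorname{sign}(t-s).
\]
This is antisymmetric, and it is odd because it has an odd number of terms. The same quantity can be defined for two distinct letters in any list. It is unchanged when an adjacent equal pair is deleted, since the two entries have opposite parity and lie on the same side of every other entry. It therefore vanishes for the list of levels of index $k$. For levels $r\ne r'$ this says
\[
X(u_r,u_{r'})+X(u_r,v_{r'\oplus k})+X(v_{r\oplus k},u_{r'})+X(v_{r\oplus k},v_{r'\oplus k})=0 .
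\]
Sum over $k$. The last terms cancel by antisymmetry, on pairing $k$ with $k\oplus r\oplus r'$. With $P_r=\sum_tX(u_r,v_t)$, we are left with
\[
4X(u_r,u_{r'})=P_{r'}-P_r .
\]
Hence $X(u_0,u_1)+X(u_1,u_2)+X(u_2,u_0)=0$. This is impossible for three odd numbers.
$\square$

\bigskip
\noindent{\sc Proof of Corollary \ref{cor:three}:}
If every treated block is an integer contrast, all are reachable by Theorem~\ref{thm:algebra}, and Theorem~\ref{thm:att}$(i)$ applies. Otherwise Theorem~\ref{thm:att}$(iii)$ applies.
$\square$

\bigskip
\noindent{\sc Proof of Corollary \ref{cor:common}:}
$(i)$ Let $(a,b,c)$ be a real contrast. Restrict (\ref{eq:contrast}) to the levels whose cohort in the third index is $c$. This shows that $(a,b)$ is a real contrast in the two-way design with control blocks $\{(a',b'):(a',b',c)\in\Omega\}$. By Theorem~\ref{thm:algebra} it is an integer contrast there, with coefficients $m_{a'b'}$, say. The vector $\bx(a',b',c)-\bx(a',b',0)$ is a function of $a'$ plus a function of $b'$. Therefore
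\[
\bx(a,b,c)=\bx(a,b,0)+\sum m_{a'b'}\bigl\{\bx(a',b',c)-\bx(a',b',0)\bigr\}.
\]
This is an integer contrast, and Theorem~\ref{thm:algebra}$(ii)$ applies.

$(ii)$ Let $e^*$ be a real contrast. For $J\subseteq\{1,\ldots,D\}$, let $e(J)$ have the cohorts of $e^*$ on $J$ and the reference cohorts elsewhere. We show by induction on $|J|$ that $e(J)\in H$. Each level of $e^*$ occurs in some control block, so $e(J)\in\Omega$ whenever $J$ is contained in some $I_k$.

For any other $J$, list the subsets of $J$ in reflected Gray code order. That is, choose $d_0\in J$, list the subsets of $J\setminus\{d_0\}$ recursively, and then repeat that list in reverse with $d_0$ added. If any one $d\in J$ is removed from all the subsets, the resulting list can be deleted entirely. For $d=d_0$ it is a palindrome of even length, and for other $d$ each half can be deleted by induction.

For each $k$ choose $d\in J\setminus I_k$. The level $e(J')_k$ depends only on $J'\setminus\{d\}$. So the product of the blocks $e(J')$ in the listed order is the identity in every coordinate. The factor $e(J)$ occurs once and all the others lie in $H$. Hence $e(J)\in H$, and taking $J=\{1,\ldots,D\}$ finishes the proof.
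$\square$

\newpage
\end{document}
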